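# A Short Proof that the Time-Warp-Invariant Distance is a Warping-Invariant Semi-Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain showed that identifying time series at dynamic time warping (dtw) distance zero yields a warping-invariant semi-metric, which equals the dtw-distance of the condensed time series. His proof develops prime factorizations of words, warping matrices, and pullbacks of warping functions. We prove the full result from the definition of a warping path in about one page, with none of these tools. The proof rests on two elementary facts: replicating elements does not change the condensed form, and the dtw-distance is the least Euclidean distance between expansions. Transitivity of having distance zero, the laborious step of the original proof, reduces to transitivity of equality.

## 1 Introduction

Many time series mining methods compare their inputs by the dynamic time warping (dtw) distance [7]. This distance was designed to tolerate changes in speed, yet its value can change when a single element is repeated. Jain [1, 2] removed this dependence by identifying time series at distance zero. His main result says that the induced *time-warp-invariant* (twi) distance is a warping-invariant semi-metric, and that it can be computed by collapsing constant segments and then applying the dtw-distance [1, Theorems 5 and 6].

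A proof has to answer two questions:

1. Why is having distance zero a transitive relation, although the triangle inequality fails?
2. Why do the collapsed time series minimize the distance between two classes?

The only complete proof we know of is the one in [1, 2]. It answers the first question by composing two alignments of cost zero. This requires four lemmas on pullbacks of warping functions and a matrix-norm estimate. The inequality behind the second question is due to Brill et al. [3, Prop. 1], who delete one repeated element at a time and repair the warping path by a case distinction.

We answer both questions by looking at the sets of expansions of the two time series. The dtw-distance is the Euclidean distance between these sets. The sets meet exactly when the collapsed time series are equal, which answers the first question. The sets can only grow under collapsing, which answers the second.

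The ingredients are known. The formula in terms of expansions serves as the definition of the dtw-distance in work on string algorithms, for example by Kuszmaul [4, Def. 2.2]. We derive it from warping paths by dropping repeated points, as Jain does for his warping walks [1, Appendix A.2]. The criterion for distance zero is stated for the discrete metric by Boneh, Golan, and Kociumaka [5, Section 1], and is used by Hu et al. [6]. Our contribution is a short, complete derivation of Jain's theorem. It proves this criterion first, so that alignments never have to be composed. No cited result is assumed.

Section 2 states the results, Section 3 compares the proofs, and Section 4 concludes. Appendix A contains all proofs.

## 2 The Warping-Invariant Semi-Metric

This section fixes the definitions, which are those of [1], and states the results.

### 2.1 The DTW-Distance

A *time series* is a non-empty finite sequence $x=(x_1,\dots,x_m)$ of reals. Its length is $|x|=m$, and $\mathcal T$ is the set of all time series.

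A *warping path* of order $m\times n$ is a sequence of points $(i_1,j_1),\dots,(i_\ell,j_\ell)$ that leads from $(1,1)$ to $(m,n)$ by steps in $\{(1,0),(0,1),(1,1)\}$. The *dtw-distance* is

$$
\delta(x,y)=\min\Big(\sum_{l=1}^{\ell}(x_{i_l}-y_{j_l})^2\Big)^{1/2},
$$

where the minimum ranges over the finitely many warping paths of order $|x|\times|y|$. It is non-negative, and transposing paths shows that it is symmetric.

A *semi-metric* is a non-negative symmetric function $d$ such that $d(a,b)=0$ if and only if $a=b$.

### 2.2 Warping-Invariance

For a real $c$ and a positive integer $\alpha$, let $c^{\langle\alpha\rangle}$ denote a block of $\alpha$ copies of $c$. We call $u$ an *expansion* of $x=(x_1,\dots,x_m)$, and write $u\succ x$, if

$$
u=x_1^{\langle\alpha_1\rangle}\cdots x_m^{\langle\alpha_m\rangle}
\qquad\text{for some }\alpha_1,\dots,\alpha_m\ge 1 .
$$

In this case, $x$ is a *compression* of $u$. A function $d$ on $\mathcal T\times\mathcal T$ is *warping-invariant* if $d(x,y)=d(x',y')$ whenever $x,x'$ have a common compression and $y,y'$ have a common compression.

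**Example 1.** We have $\delta(0^{\langle r\rangle},(1))=\sqrt r$ for every $r\ge1$. Since $(0)$ is a compression of every $0^{\langle r\rangle}$, the function $\delta$ is not warping-invariant. $\square$

A time series is *irreducible* if it has no shorter compression. The *condensed form* $x^*$ is obtained from $x$ by deleting every $x_i$ with $i>1$ and $x_i=x_{i-1}$. Lemma 6 shows that $x^*$ is the unique irreducible compression of $x$, which is how [1] defines it.

### 2.3 The Time-Warp-Invariant Distance

Write $x\sim y$ if $\delta(x,y)=0$. The first result describes this relation.

**Proposition 2.** *For $x,y\in\mathcal T$, the following statements are equivalent:*

1. $x\sim y$.
2. $x^*=y^*$.
3. $y\succ x^*$.
4. *$x$ and $y$ have a common compression.*

By statement 2, $\sim$ is an equivalence relation. By statement 3, the class of $x$ is

$$
[x]=\{y\in\mathcal T: y\succ x^*\}. \tag{1}
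$$

The *twi-distance* on the set of classes is

$$
\delta^*([x],[y])=\inf_{x'\in[x]}\ \inf_{y'\in[y]}\ \delta(x',y').
$$

The next result locates the infimum.

**Proposition 3.** *If $x'\succ x$ and $y'\succ y$, then $\delta(x',y')\ge\delta(x,y)$.*

The two propositions yield the main theorem.

**Theorem 4** (Jain [1, Theorem 5]). *The function $\delta^*$ is a well-defined semi-metric on $\mathcal T/{\sim}$, and for all $x,y\in\mathcal T$,*

$$
\delta^*([x],[y])=\delta(x^*,y^*).
$$

The *canonical extension* of $\delta^*$ to time series is $\delta^\sim(x,y)=\delta^*([x],[y])$.

**Theorem 5** (Jain [1, Theorem 6]). *The function $\delta^\sim$ is warping-invariant.*

## 3 Comparison with the Earlier Proofs

The results above include Propositions 2–4 and Theorems 5 and 6 of [1], that is, all propositions and theorems of its main text. The appendix of [1] prepares their proofs with eighteen auxiliary statements. Appendix A below uses two.

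| Step | Earlier argument | Argument here |
|---|---|---|
| Condensed forms | Existence and uniqueness of prime factorizations [1] | An explicit deletion rule |
| Transitivity of $\sim$ | Pullbacks, their fibers, an ordering of the fibers' points, and a matrix-norm estimate [1] | Transitivity of $x^*=y^*$ |
| Description of $[x]$ | A separate matrix argument that uses transitivity [1] | The same criterion $x^*=y^*$ |
| Monotonicity of $\delta$ | Products of warping matrices [1], or repeated repair of paths [3] | A minimum over a subset |

The main saving comes from the order of the steps. In [1], transitivity is needed to show that two expansions of one condensed form have distance zero, so it must be proved beforehand by other means. Here, adding the block lengths of the two time series gives a common expansion directly, and transitivity is a consequence.

The proof uses only that the local cost $(a-b)^2$ is non-negative, symmetric, and zero exactly when $a=b$. It therefore applies to sequences over any set with any local cost that has these three properties.

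## 4 Conclusion

The dtw-distance is the Euclidean distance between two sets of expansions, and the condensed form decides whether these sets meet. These two facts suffice to construct the twi-distance, compute it, and show that it is a warping-invariant semi-metric.

## Appendix A: Proofs

This appendix proves two lemmas and then the results of Section 2 in the order stated.

### A.1 Expansions and Condensed Forms

**Lemma 6.** *Let $x,u\in\mathcal T$.*

- (a) $x\succ x^*$.
- (b) *If $u\succ x$, then $u^*=x^*$.*
- (c) *$x^*$ is the only irreducible compression of $x$.*

*Proof.* (a) Every deleted element is a copy of the last retained element before it.

(b) Apply the deletion rule to $u=x_1^{\langle\alpha_1\rangle}\cdots x_m^{\langle\alpha_m\rangle}$. In the $i$-th block, all copies after the first are deleted. The first copy is deleted exactly when $i>1$ and $x_i=x_{i-1}$. What remains is $x^*$.

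(c) Neighboring elements of $x^*$ differ, so $x^*$ is irreducible. Any compression $z$ of $x$ satisfies $z\succ z^*=x^*$ by (a) and (b). If $z$ is irreducible, all multiplicities in this expansion equal one, so $z=x^*$. $\square$

### A.2 The DTW-Distance in Terms of Expansions

Let $\|\cdot\|$ denote the Euclidean norm.

**Lemma 7.** *For all $x,y\in\mathcal T$,*

$$
\delta(x,y)=\min\{\|u-v\| : u\succ x,\ v\succ y,\ |u|=|v|\}. \tag{2}
$$

*Proof.* The expansions of $x$ of length $\ell$ are exactly the sequences $(x_{i_1},\dots,x_{i_\ell})$ whose indices run from $1$ to $|x|$ by steps of $0$ or $1$. The same holds for $y$. Hence the pairs $(u,v)$ in (2) are exactly those read off along sequences of points $(i_l,j_l)$ that lead from $(1,1)$ to $(|x|,|y|)$ by steps in $\{0,1\}^2$. For such a sequence,

$$
\|u-v\|^2=\sum_{l}(x_{i_l}-y_{j_l})^2 .
$$

Every warping path is such a sequence. Conversely, any such sequence becomes a warping path once we drop each point that repeats its predecessor, and this removes only non-negative terms from the sum. So the minimum in (2) is attained along a warping path and equals $\delta(x,y)$. $\square$

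### A.3 The Semi-Metric

**Proof of Proposition 2.** By Lemma 7, $x\sim y$ holds if and only if $x$ and $y$ have a common expansion.

$1\Rightarrow2$: If $w$ is a common expansion, then $x^*=w^*=y^*$ by Lemma 6(b).

$2\Rightarrow1$: Let $x^*=y^*=(z_1,\dots,z_k)$. By Lemma 6(a), we can write

$$
x=z_1^{\langle\alpha_1\rangle}\cdots z_k^{\langle\alpha_k\rangle},
\qquad
y=z_1^{\langle\beta_1\rangle}\cdots z_k^{\langle\beta_k\rangle}.
$$

Then $z_1^{\langle\alpha_1+\beta_1\rangle}\cdots z_k^{\langle\alpha_k+\beta_k\rangle}$ is a common expansion, since it arises from either time series by replicating the last element of each block.

$2\Rightarrow3$: By Lemma 6(a), $y\succ y^*=x^*$.

$3\Rightarrow4$: Since also $x\succ x^*$, the time series $x^*$ is a common compression.

$4\Rightarrow2$: If $z$ is a common compression, then $x^*=z^*=y^*$ by Lemma 6(b). $\square$

**Proof of Proposition 3.** Replicating elements of a block $x_i^{\langle\alpha_i\rangle}$ gives another block of copies of $x_i$. Thus every expansion of $x'$ is an expansion of $x$, and likewise for $y'$ and $y$. The minimum (2) for $(x',y')$ therefore ranges over a subset of the pairs admitted for $(x,y)$. $\square$

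**Proof of Theorem 4.** By Proposition 2, $\sim$ is an equivalence relation with classes (1). The infimum defining $\delta^*$ depends only on the two classes. By (1) and Proposition 3,

$$
\delta(x',y')\ge\delta(x^*,y^*)\qquad\text{for all }x'\in[x],\ y'\in[y].
$$

Since $x^*\in[x]$ and $y^*\in[y]$, the infimum is attained and equals $\delta(x^*,y^*)$. In particular, $\delta^*$ is non-negative and symmetric, and

$$
\delta^*([x],[y])=0\iff x^*\sim y^*\iff[x]=[y]. \qquad\square
$$

### A.4 Warping-Invariance

**Proof of Theorem 5.** Suppose that $x,x'$ have a common compression and that $y,y'$ have one. Proposition 2 gives $[x]=[x']$ and $[y]=[y']$. Hence $\delta^\sim(x,y)=\delta^\sim(x',y')$. $\square$
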